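# The Best-Case Risk of Log-Concave Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurate the log-concave MLE can be at the most favorable underlying density. For all $d\ge5$ and $n\ge d+1$, the infimum of its squared Hellinger risk over all log-concave densities on $\mathbb R^d$ equals $\min\{1,d\,n^{-4/d}\}$ up to *absolute* constants. In particular, the estimator needs at least $(cd)^{d/4}$ samples whichever log-concave density generated the data. In squared total variation, the infimum is of order $n^{-4/d}$ in every fixed dimension $d\ge5$, but not uniformly in $d$. This settles a conjecture of Kur and Guntuboyina (2025). The upper bounds follow from an adaptation theorem with sharp dependence on the dimension, proved without entropy numbers. For Gaussian data in growing dimension we also identify the estimator: it is asymptotically the Gaussian density whose covariance is shrunk by the factor $1-n^{-2/d}$.

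## 1 Introduction

Let $\mathcal F_d$ be the class of upper semicontinuous log-concave densities on $\mathbb R^d$. Let $\mathcal D=\{X_1,\dots,X_n\}$ be independent observations from $f_0\in\mathcal F_d$, with $n\ge d+1$ and empirical measure $\mathbb P_n$. The log-concave MLE is
$$\widehat f_n:=\operatorname*{argmax}_{f\in\mathcal F_d}\int\log f\,d\mathbb P_n .$$
It is almost surely well defined, is affine equivariant, and has no tuning parameters (Cule et al., 2010). We measure its error by
$$d_{TV}(f,g):=\int|f-g|,\qquad h^2(f,g):=\frac12\int(\sqrt f-\sqrt g)^2,\qquad d_X^2(\widehat f_n,f_0):=\int\log\frac{\widehat f_n}{f_0}\,d\mathbb P_n .$$
These satisfy $d_{TV}^2\le8h^2$ and $h^2(\widehat f_n,f_0)\le d_X^2(\widehat f_n,f_0)$ (Kim et al., 2018). We write $\lesssim$ and $\asymp$ for relations that hold up to absolute constants, and add a subscript $d$ when the constants may depend on the dimension.

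For fixed $d\ge2$, the worst-case squared Hellinger risk of $\widehat f_n$ is $n^{-2/(d+1)}$ up to a logarithm, and this is the minimax rate (Kim and Samworth, 2016; Kur et al., 2019). The lower bound of Kur et al. (2019) has an absolute constant, so every estimator needs exponentially many samples at *some* log-concave density.

The case for using $\widehat f_n$ rests largely on its doing better at simple densities. When $\log f_0$ is piecewise affine on a polyhedral support, its risk is nearly parametric for $d\le3$ (Kim et al., 2018; Feng et al., 2021). For $d\ge4$, Kur and Guntuboyina (2025) bounded it by $n^{-4/d}$, up to logarithms and a constant depending on $d$ and $f_0$. They also constructed densities at which this is nearly attained. They then asked whether any density allows a smaller error, and conjectured that for $d\ge5$
$$\inf_{f_0\in\mathcal F_d}\mathbb E\,d_{TV}^2(\widehat f_n,f_0)\asymp n^{-4/d}.\tag{1}$$
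With absolute constants, (1) says that even the easiest density requires $e^{\Theta(d)}$ samples. This was offered as an explanation for the poor behavior of $\widehat f_n$ in high dimensions.

Neither direction of (1) follows from earlier work. The lower bound must hold at every $f_0$, including densities that depend on $n$, and in the weakest of the three losses. The upper bound requires control of dimensional constants that entropy methods leave unspecified.

**Our contributions:** We prove that the exponent of $n$ in (1) is correct, and that a factor of $d$ is missing. For all $d\ge5$ and $n\ge d+1$,
$$\inf_{f_0\in\mathcal F_d}\mathbb E\,d_{TV}^2(\widehat f_n,f_0)\asymp_d n^{-4/d},\qquad \inf_{f_0\in\mathcal F_d}\mathbb E\,h^2(\widehat f_n,f_0)\asymp\min\{1,d\,n^{-4/d}\}.$$
The factor $d$ changes the sample complexity from exponential to super-exponential. If $n^{4/d}=o(d)$, then $\widehat f_n$ is asymptotically singular to $f_0$, uniformly over $\mathcal F_d$. The optimal risk is attained at the uniform densities on the cube and, for $d\ge9$, the simplex. At the Gaussian density we compute the exact limit of the error in the critical window $n^{4/d}\asymp d$.

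**Organization of this paper:** §2 contains the results. §3 relates them to earlier work, and §4 lists what remains open. Theorems 1, 2 and 3 are proved in §5, §6 and §7. Appendix A states the known facts (P1)–(P5) that we use, Appendix B proves two auxiliary lemmas, and Appendix C treats the Gaussian case.

## 2 Main Results

Throughout,
$$\rho:=n^{-2/d},\qquad \epsilon_*:=\min\{1,\sqrt d\,\rho\}.$$

**Theorem 1.** *Let $d\ge5$ and $n\ge d+1$. For every $f_0\in\mathcal F_d$,*
$$\mathbb E\,h^2(\widehat f_n,f_0)\gtrsim\epsilon_*^2,\qquad \mathbb E\,d_{TV}(\widehat f_n,f_0)\gtrsim\frac{\epsilon_*}{\log^2(e/\epsilon_*)},\qquad \mathbb E\int\min\{\widehat f_n,f_0\}\lesssim(d\rho^2)^{-1/14}.$$

In a fixed dimension, a different argument removes the logarithm.

**Theorem 2.** *Let $d\ge5$ and $n\ge d+1$. For every $f_0\in\mathcal F_d$,*
$$\mathbb E\,d_{TV}(\widehat f_n,f_0)\gtrsim_d n^{-2/d}.$$

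For the upper bound, call a set a *box* if it is an invertible affine image of a product of $d$ intervals, which may be unbounded.

**Theorem 3.** *Let $d\ge5$ and $n\ge d+1$. Suppose that the support of $f_0\in\mathcal F_d$ is a union of $T$ boxes with disjoint interiors, on each of which $\log f_0$ is affine. Then*
$$\mathbb E\min\{1,d_X^2(\widehat f_n,f_0)\}\lesssim d\,(T/n)^{4/d}.$$
*When $d\ge9$, each of the $T$ pieces may be a box or a simplex.*

Exponentially many pieces cost only a constant. The risk is therefore of order $\epsilon_*^2$ for the uniform density on the cube and for products of exponential or Laplace densities. For $d\ge9$ the same holds for the simplex and the cross-polytope.

If $-\log f_0$ is a maximum of $k$ affine functions on a polytope with $m$ facets, barycentric subdivision of its pieces gives $T\le k(k+m)^d$. For $d\ge9$, the constant in the adaptive rate of Kur and Guntuboyina (2025) is thus at most $Cd(k+m)^5$ in squared Hellinger distance, with no logarithm.

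Applying Theorem 3 to the cube, together with Theorems 1 and 2, gives the following.

**Corollary 1.** *For $d\ge5$ and $n\ge d+1$, with infima over $f_0\in\mathcal F_d$,*
$$\inf\mathbb E\,h^2\asymp\epsilon_*^2,\qquad \frac{\epsilon_*^2}{\log^4(e/\epsilon_*)}\lesssim\inf\mathbb E\,d_{TV}^2\lesssim\epsilon_*^2,\qquad \inf\mathbb E\,d_{TV}^2\asymp_d n^{-4/d}.$$

So (1) is true in each fixed dimension $d\ge5$. It is false with absolute constants: at $n=\lceil d^{d/4}\rceil$ its left side is of order one, and its right side is at most $1/d$.

Finally, let $\gamma_s$ denote the density of $N(0,sI_d)$.

**Theorem 4.** *Let $f_0=\gamma_1$ and $n\ge2^d$. With probability at least $1-C/d$,*
$$KL(\widehat f_n\,\|\,\gamma_{1-\rho})\lesssim\rho\log d+1/d .$$

The *smoothed* log-concave MLE $\widetilde f_n$ is the convolution of $\widehat f_n$ with the centered Gaussian that restores the sample covariance (Cule et al., 2010; Chen and Samworth, 2013).

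**Corollary 2.** *Let $f_0=\gamma_1$ and $d\to\infty$. The following limits hold in probability.*

1. *If $\sqrt d\,\rho\to\tau\in[0,\infty)$, then $h^2(\widehat f_n,f_0)\to1-e^{-\tau^2/16}$.*
2. *If $\rho\log d\to0$, then $h^2(\widetilde f_n,f_0)\to0$.*

For example, with $n=\lceil(\log d)^d\rceil$ Gaussian samples, $\widetilde f_n$ is consistent while $\widehat f_n$ is asymptotically singular to $f_0$.

## 3 Discussion

The obstruction in Theorem 1 is not that $\widehat f_n$ vanishes outside the convex hull of the data. For the cube, $C^d$ samples already give a hull of nearly full volume (Dyer et al., 1992).

The obstruction is a bias. It is known that $\widehat f_n$ is dominated by $\mathbb P_n$ in the convex order (Dümbgen et al., 2011). We quantify this with the volume bound of quantization theory (Graf and Luschgy, 2000) and the slicing theorem: in isotropic position, the second moment drops by at least order $d\rho$. By the thin-shell theorem, $|X|^2$ fluctuates only by $\sqrt d$. The ratio of these two quantities is $\sqrt d\,\rho$.

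The closest analogues concern convex regression in fixed dimension and $L_2$ loss. Kur and Rakhlin (2021) bound the error of least squares from below at every regression function, in terms of the squared Gaussian complexity of the class. Cheng and Zhang (2026) determine its rate at smooth strongly convex functions. These results do not address total variation or the dependence on $d$. Kur and Guntuboyina (2025) announce that chaining can remove their logarithms for fixed $d\ge5$. The main content of Theorem 3 is its absolute constant.

Several of our tools are borrowed.

- Lemma 4 is the stability property of Macbeath regions (Ewald et al., 1970), applied to an epigraph.
- Lemma 8 uses the calibration weights of survey sampling (Deville and Särndal, 1992).
- Heat smoothing of empirical measures, as in Lemma 9, is familiar from random matching (Ambrosio et al., 2019). We combine it with an inequality for convex functions that passes fluctuations from each scale to the next.
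- Appendix C uses Shannon's lower bound from rate-distortion theory.

## 4 Future Work and Open Problems

Three questions remain. First, the dimension-free total variation bounds in Corollary 1 differ by $\log^4(e/\epsilon_*)$. They match at constant accuracy, but we do not know the best constant in Theorem 2 as $n\to\infty$. Second, our reduction from simplices to boxes needs $d\ge9$, and we make no claim that the dependence on $k$ and $m$ is optimal. Third, we do not know whether smoothing overcomes the $d^{d/4}$ barrier at non-Gaussian densities.

## 5 Proof of Theorem 1

**Notations:** The constants $c,C,C_1,\dots$ are positive and absolute, except in §6. We write $\mu w=\int w\,d\mu$, $|A|$ for volume, and $\mathbb P_0$ for the law of $X_1$. The mean, covariance and differential entropy of $f$ are $E_f$, $\Sigma_f$ and $\operatorname{Ent}(f)$. We put $f_0=e^{-\phi}$ and $\widehat f_n=e^{-\widehat\phi}$, and omit the arguments $(\widehat f_n,f_0)$ from the losses. In §5 and §6 we assume, by affine equivariance, that $f_0$ is isotropic.

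A new observation has a larger first coordinate than all of $\mathcal D$ with probability $1/(n+1)$, and then lies outside the support of $\widehat f_n$. Hence
$$\mathbb E\,d_{TV}\ge\frac1{n+1},\qquad\mathbb E\,h^2\ge\frac1{2(n+1)}.\tag{2}$$

### 5.1 Step I: The MLE loses variance

For a smooth convex function $\omega$, define on $\operatorname{conv}\mathcal D$
$$\bar\omega(y):=\min\Big\{\sum_i\lambda_i\omega(X_i):\ \lambda_i\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_iX_i=y\Big\}.$$
This function is convex and equals $\omega$ on $\mathcal D$. Subtracting the tangent plane at $y$ gives
$$\bar\omega(y)-\omega(y)\ge\min_i\big[\omega(X_i)-\omega(y)-\langle\nabla\omega(y),X_i-y\rangle\big].\tag{3}$$

**Lemma 1.** *Let $q(x)=|x|^2$. Almost surely,* $\ \mathbb P_nq-\int q\widehat f_n\gtrsim d\rho\,(\det\Sigma_{\widehat f_n})^{1/d}$.

*Proof.* By (P1) applied to $\bar q$, and by (3), the left side is at least $\int\operatorname{dist}(y,\mathcal D)^2\widehat f_n(y)\,dy$. Choose $r$ so that a ball of radius $r$ has volume $(2n\|\widehat f_n\|_\infty)^{-1}$. The $n$ such balls around the data carry at most half the mass of $\widehat f_n$, so the integral is at least $r^2/2$. Finally, $r^2\gtrsim d\,(n\|\widehat f_n\|_\infty)^{-2/d}$, and (P3) applies. $\square$

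### 5.2 Step II: Overlapping densities have comparable moments

Suppose that $\int\min\{f,g\}\ge\alpha$. For any function $w$, Chebyshev's inequality at the midpoint of its two means gives
$$\alpha\Big(\int w\,(f-g)\Big)^2\le4(\operatorname{Var}_fw+\operatorname{Var}_gw).\tag{4}$$

**Lemma 2.** *Let $f,g\in\mathcal F_d$, with $f$ isotropic and $\int\min\{f,g\}\ge\alpha$. Then*
$$c\alpha^3I\preceq\Sigma_g\preceq C\alpha^{-3}I,\qquad|E_g|\lesssim\alpha^{-2},\qquad\operatorname{Var}_gq\lesssim\alpha^{-7}d .$$

*Proof.* Consider the marginals in a fixed direction, with standard deviations $\sigma_1$ and $\sigma_2$ in either order. Their overlap is at least $\alpha$. The first gives mass at least $1-\alpha/2$ to an interval of length $2\sigma_1\sqrt{2/\alpha}$, so the second gives this interval mass at least $\alpha/2$. By (P5), $\sigma_2\lesssim\alpha^{-3/2}\sigma_1$. This proves the first claim. The second follows from (4) with $w$ linear.

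Let $Y+E_g$ have density $g$. Add an independent centered Gaussian $G$ so that $Y+G$ has covariance $C\alpha^{-3}I$. Conditioning on $Y$ and using (P3), we get $\operatorname{Var}|Y|^2\le\operatorname{Var}|Y+G|^2\lesssim\alpha^{-6}d$. Also $\operatorname{Var}\langle E_g,Y\rangle\lesssim\alpha^{-7}$. $\square$

### 5.3 Step III: Concluding the theorem

For $\alpha\le1/2$, let $\mathcal A_\alpha=\{\int\min\{\widehat f_n,f_0\}\ge\alpha\}$. On this event, Lemmas 1 and 2 give $\mathbb P_nq-\int q\widehat f_n\ge2c_1\alpha^3d\rho$. Let $\mathcal B_\alpha=\{\mathbb P_nq\le d+c_1\alpha^3d\rho\}$. By (P3) and Chebyshev's inequality,
$$\Pr(\mathcal B_\alpha^c)\lesssim\frac1{\alpha^6nd\rho^2},\qquad\text{and}\qquad\Delta:=\int q\,(f_0-\widehat f_n)\ge c_1\alpha^3d\rho\ \text{ on }\mathcal A_\alpha\cap\mathcal B_\alpha .$$

By (4) and Lemma 2, $\mathcal A_\alpha\cap\mathcal B_\alpha$ is null unless $\alpha^{14}\le C_1/(d\rho^2)$. Take $\alpha^{14}=2C_1/(d\rho^2)$. If $\alpha\le1/2$, the expected overlap is at most $\alpha+\Pr(\mathcal B_\alpha^c)\lesssim\alpha$. Otherwise this bound is trivial. The third claim follows.

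Now take $\alpha=1/2$. Since $nd\rho^2\ge n^{1/5}$, and (2) covers bounded $n$, we may assume that $\Pr(\mathcal B_\alpha)\ge1/2$. Off $\mathcal A_\alpha$ we have $d_{TV}\ge1$ and $h^2\ge1/8$. On $\mathcal A_\alpha\cap\mathcal B_\alpha$, Lemma 2 and (P4) bound the norm of $q-d$ in $L_r(f_0+\widehat f_n)$ by $Cr^2\sqrt d+\Delta$ for every $r\ge2$. The Cauchy–Schwarz and Hölder inequalities then give
$$\Delta\le2h\,(C\sqrt d+\Delta),\qquad\Delta\le d_{TV}^{1-1/r}\,(Cr^2\sqrt d+\Delta).$$
As $\Delta\gtrsim d\rho$, we obtain $h\gtrsim\epsilon_*$ and $d_{TV}^{1-1/r}\gtrsim\epsilon_*/r^2$. Take $r=2\log(e/\epsilon_*)$. $\square$

## 6 Proof of Theorem 2

In this section all constants may depend on $d$. The logarithm in Theorem 1 arises because $q$ is unbounded. We replace it by a bounded test function that depends on $\widehat\phi$, and then control the effect of this dependence.

### 6.1 Step I: A bounded test function

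Let $B$ be the centered ball of radius $1/18$, and let $\mathcal A=\{d_{TV}\le c_0\}$ with $c_0\le1$ small. There are constants $a,b>0$ such that $\varphi=\phi$, and on $\mathcal A$ also $\varphi=\widehat\phi$, satisfy
$$\varphi\le b\ \text{ on }B,\qquad\varphi(x)\ge2a\sqrt{1+|x|^2}-b\ \text{ on }\mathbb R^d.\tag{5}$$
The second bound follows from (P5) and Lemma 2. For the first, (P5) gives $\phi\le C$ on $2B$. If $\widehat\phi>C+1$ at a point of $B$, the same holds on a half-space through that point, which forces $d_{TV}>c_0$.

Put $\omega=a\sqrt{1+|x|^2}+b$, $R=3b$, and
$$v=(\omega-\phi)_+=\log_+(e^\omega f_0),\qquad\widehat v=(\omega-\widehat\phi)_+=\log_+(e^\omega\widehat f_n),$$
where $\log_+=\max\{\log,0\}$. On $\mathcal A$, both functions take values in $[0,2b]$ and vanish where $\omega\ge R$. Hence $|\widehat v-v|\le e^R|\widehat f_n-f_0|$ and $|\int\widehat v\widehat f_n-\mathbb P_0v|\le Cd_{TV}$.

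The function $\widehat\phi+(\bar\omega-\widehat\phi)_+=\max\{\bar\omega,\widehat\phi\}$ is convex, and $\widehat\phi\le b\le\omega$ on $B$. By (P1), on $\mathcal A$,
$$\mathbb P_n\widehat v\ge\int(\bar\omega-\widehat\phi)_+\widehat f_n\ge\int\widehat v\widehat f_n+e^{-b}\int_B(\bar\omega-\omega)\ge\int\widehat v\widehat f_n+c\rho .$$
For the last step, (3) gives $\bar\omega-\omega\ge c\min\{1,\operatorname{dist}(\cdot,\mathcal D)^2\}$ on $B$, and half of $B$ is at distance at least $cn^{-1/d}$ from $\mathcal D$.

Define the *overshoot* of $\widehat f_n$ at the data by
$$O:=\mathbf 1_{\mathcal A}\ \mathbb P_n\big[\min\{1,(\phi-\widehat\phi)_+\}\,\mathbf 1\{\widehat\phi\le R\}\big].$$
On $\mathcal A$ we have $\mathbb P_n(\widehat v-v)\le CO$. Therefore
$$c\rho\le CO+Cd_{TV}+|(\mathbb P_n-\mathbb P_0)v|.\tag{6}$$
This also holds off $\mathcal A$, where $d_{TV}>c_0$.

**Lemma 3.** $\mathbb EO\le C\,\mathbb E\,d_{TV}+Ce^{-n}$.

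Given the lemma, (6) yields $c\rho\le C\,\mathbb E\,d_{TV}+Cn^{-1/2}$. Since $d\ge5$, this proves Theorem 2 for large $n$, and (2) covers the remaining $n$. The rest of this section proves Lemma 3.

### 6.2 Step II: Macbeath regions

Fix $s\in(0,1]$. For $x$ in the interior of $\{\phi<\infty\}$, define the symmetric convex body
$$M(x):=\{z:\ \phi(x+z)+\phi(x-z)\le2\phi(x)+2s\}.$$

**Lemma 4.** *If $y\in x+\frac14M(x)$, then $\frac12M(x)\subset M(y)\subset\frac32M(x)$.*

*Proof.* Let $E$ be the epigraph of $\phi$, and put $p_x=(x,\phi(x)+s)$ and $\widetilde M_x=(E-p_x)\cap(p_x-E)$. The projection of $\widetilde M_x$ onto $\mathbb R^d$ is $M(x)$.

Write $y=x+z/4$ with $(z,t)\in\widetilde M_x$. Convexity gives $|\phi(y)-\phi(x)-t/4|\le s/4$. Since $(0,\pm s)\in\widetilde M_x$, we have $p_y=p_x+u/2$ for some $u\in\widetilde M_x$. The two inclusions now follow from the convexity of $E$ and the identities
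$$p_y\pm\tfrac12w=\tfrac12(p_x+u)+\tfrac12(p_x\pm w),\qquad p_x\pm\tfrac23w=\tfrac23(p_y\pm w)+\tfrac13(p_x-u).\qquad\square$$

Let $R'=2R+b+6$. Let $K$ and $K'$ be the interiors of $\{\phi\le R+2\}$ and $\{\phi\le R'\}$. By (5), $|K'|\le C$, and $x+\frac14M(x)\subset K'$ for $x\in K$.

Put $R''=2R'+b+2$ and $\mathcal E_s=\{|\widehat f_n-f_0|>e^{-R''}s/4\}$. Then $\int_0^1|\mathcal E_s|\,ds\le Cd_{TV}$, and
$$y\notin\mathcal E_s,\quad\min\{\phi(y),\widehat\phi(y)\}\le R''\quad\Longrightarrow\quad|\widehat\phi(y)-\phi(y)|\le s/2 .\tag{7}$$

### 6.3 Step III: Empty regions force an error

Call $y\in K'$ *isolated* if $y+(d+1)M(y)$ contains no observation. We claim that, on $\mathcal A$, the isolated points have volume at most $C|\mathcal E_s|$.

Let $y\in K'\setminus\mathcal E_s$. By (7), $\widehat\phi(y)\le R'+1$, so $y$ lies in one of the simplices $S$ from (P1). Let $X$ be a vertex of $S$ at which $y$ has barycentric coordinate at least $1/(d+1)$. The points
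$$y^\pm=y\pm\frac{X-y}{d+1}$$
lie in $S$. Thus $\widehat\phi(y^+)+\widehat\phi(y^-)=2\widehat\phi(y)$, and $\widehat\phi(y^\pm)\le R''$ by (5). If neither point is in $\mathcal E_s$, then (7) gives $(X-y)/(d+1)\in M(y)$, so $y$ is not isolated.

For each $S$ there are $2(d+1)$ maps $y\mapsto y^\pm$, each a homothety with Jacobian at least $1/e$. Hence the isolated points of $S\setminus\mathcal E_s$ have volume at most $2e(d+1)|\mathcal E_s\cap S|$. Summing over $S$ proves the claim.

Write $\lambda_y=n|M(y)|$. A point $y$ is isolated with probability at least $(1-C|M(y)|)_+^n\ge e^{-C_1\lambda_y}-e^{-n}$. Taking expectations,
$$\int_{K'}e^{-C_1\lambda_y}\,dy\le C\big(\mathbb E|\mathcal E_s|+\Pr(\mathcal A^c)+e^{-n}\big).\tag{8}$$

### 6.4 Step IV: Overshoot forces an error

We first move all observations into $K$. If $\phi(X_i)\le R+2$, let $X_i'=X_i$. Otherwise, let $X_i'$ be the point of $[0,X_i]$ at which $\phi$ lies in $(R+1,R+2]$ and differs from $\phi(X_i)$ by an integer.

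The $X_i'$ are i.i.d. with density at most $C$. To see this, fix a ray from the origin, and let $r(t)$ be the radius at which $\phi=t>R$. This function is positive, increasing and concave. So for $t\ge R+1$ and $k\ge0$ we have $r'(t+k)\le r'(t)$ and $r(t+k)\le(k+1)r(t)$. The radial mass element is $e^{-t}r(t)^{d-1}r'(t)\,dt$, and hence $X_i'$ has density at most $f_0\sum_{k\ge0}e^{-k}(k+1)^{d-1}$.

On $\mathcal A$, if $\widehat\phi(X_i)\le R$, then $\widehat\phi(X_i')\le R$ by convexity. Consequently
$$O\le2\int_0^1 O_s\,ds,\qquad O_s:=\frac1n\#\{i:\ (\phi-\widehat\phi)(X_i')>2s\}.\tag{9}$$

Let $x\in K$ and $z\in\frac18M(x)$. By convexity,
$$\phi(x)-2\phi(x+z)+\phi(x+2z)\le\phi(x+2z)+\phi(x-2z)-2\phi(x)\le s/2 .$$
If neither $x+z$ nor $x+2z$ is in $\mathcal E_s$, then (7) gives
$$\widehat\phi(x)\ge2\widehat\phi(x+z)-\widehat\phi(x+2z)\ge\phi(x)-2s .$$
Thus $(\phi-\widehat\phi)(x)>2s$ implies $|\mathcal E_s\cap(x+\frac14M(x))|\ge c|M(x)|$. Summing over the observations and using Lemma 4,
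$$O_s\le C\int_{\mathcal E_s\cap K'}\frac{N_y}{\lambda_y}\,dy,\qquad N_y:=\#\{i:\ X_i'\in y+\tfrac12M(y)\}.$$

The variable $N_y$ is binomial with mean at most $C_2\lambda_y$. With $C_3=2C_2+C_1$,
$$\mathbb E(N_y/\lambda_y-C_3)_+\le Ce^{-C_1\lambda_y}.$$
Indeed, the left side is at most $C_2$ when $\lambda_y\le1$, and at most $\mathbb Ee^{N_y-C_3\lambda_y}\le e^{-C_1\lambda_y}$ otherwise. By (8),
$$\mathbb EO_s\le C\big(\mathbb E|\mathcal E_s|+\Pr(\mathcal A^c)+e^{-n}\big).$$
Integrate over $s$, and use (9) and $\Pr(\mathcal A^c)\le\mathbb E\,d_{TV}/c_0$. This proves Lemma 3. $\square$

## 7 Proof of Theorem 3

Constants are again absolute. Convex functions may take the value $+\infty$, and $0\cdot\infty=0$.

### 7.1 Step I: Reducing to a single tile

A *tile* is a parallelepiped $R$ such that, in affine coordinates with $R=(0,1)^d$, we have $f_0\propto e^{-\langle\theta,x\rangle}$ on $R$ with $\|\theta\|_\infty\le1$. Let $\beta=0.9$ if all pieces of $f_0$ are boxes, and $\beta=0.49$ otherwise. In both cases $4.4/d\le\beta$. The next lemma is proved in §B.1.

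**Lemma 5.** *Up to a null set, the support of $f_0$ is a countable disjoint union of tiles with $\sum_R\mathbb P_0(R)^{1-\beta}\le C^dT^\beta$.*

Fix a tile $R$. Let $\nu$ be the conditional law of $X_1$ on $R$, and put
$$N=n\mathbb P_0(R),\qquad\nu_n=\frac1N\sum_{X_i\in R}\delta_{X_i}.$$
For every function $w\in L_2(\nu)$,
$$\mathbb E\,\nu_nw=\nu w,\qquad\operatorname{Var}(\nu_nw)\le\nu(w^2)/N.\tag{10}$$
Define
$$L_R(\psi):=-\nu_n\psi+\nu(1-e^{-\psi}),\qquad\Gamma_R:=\sup\{L_R(\psi):\ \psi\ge-d\text{ convex on }R\}.$$

**Lemma 6.** *For $d\ge5$, $\ \mathbb E\Gamma_R\lesssim dN^{-4/d}$.*

We first deduce the theorem. Let $\psi=\widehat\phi-\phi$, which is convex on each tile, and let $V=\log(\|f_0\|_\infty/f_0)$. Since $\mathbb P_0e^{-\psi}=1$,
$$d_X^2=\sum_R\mathbb P_0(R)L_R(\psi).$$
By (P2) and (P1),
$$\log\|\widehat f_n\|_\infty\le d+\mathbb P_n\log\widehat f_n\le d+d_X^2+\log\|f_0\|_\infty .$$
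With $\lambda=1/\max\{1,d_X^2\}$, it follows that $\lambda\psi\ge-(d+1+V)$. The function $V$ varies by at most $d$ on a tile, so $\lambda\psi\ge-B_R$ on $R$, where $B_R=3d+\inf_RV$.

By concavity, $L_R(t\psi)\ge tL_R(\psi)$ for $0<t\le1$. Taking $t=\lambda d/B_R$ gives
$$\min\{1,d_X^2\}=\lambda d_X^2\le\sum_R\mathbb P_0(R)\,\frac{B_R}d\,\Gamma_R .$$
Let $p(x)$ be the probability of the tile containing $x$. Lemma 6, Hölder's inequality with exponents $11$ and $1.1$, and Jensen's inequality yield
$$\mathbb E\min\{1,d_X^2\}\lesssim n^{-4/d}\,\mathbb P_0\big[(3d+V)p^{-4/d}\big]\le n^{-4/d}\,\|3d+V\|_{L_{11}(\mathbb P_0)}\big(\mathbb P_0p^{-\beta}\big)^{4/(d\beta)}.$$
By (P2) and Lemma 5, the right side is at most $Cd(T/n)^{4/d}$.

It remains to prove Lemma 6. From now on $R=(0,1)^d$, so the Lebesgue density of $\nu$ lies in $[e^{-d},e^d]$.

### 7.2 Step II: A smoothing kernel

Let $\ell(t)=t(1-t)$. Given $X=x$, define $Z$ by
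$$Z_j=x_j+\delta U_j\ell(x_j),\qquad 1\le j\le d,$$
where the $U_j$ are independent and uniform on $[-1,1]$. Write $K_\delta w(x)=\mathbb E[w(Z)\mid X=x]$. The next lemma is proved in §B.2.

**Lemma 7.** *There is an absolute $\delta_0>0$ such that the following holds for $\delta\le\delta_0$ and $X\sim\nu$.*

1. *The map $z\mapsto\mathbb E[X\mid Z=z]$ is a diffeomorphism of $R$. The densities of $Z$ and of $Y=\mathbb E[X\mid Z]$ with respect to $\nu$ are products of $d$ univariate factors, each uniformly $1+O(\delta^2)$.*
2. *Given $Z=z$, the coordinates of $X$ are independent, and each lies within $C$ standard deviations of its mean. The conditional density $r_z$ of $X$ with respect to $\nu$ is at most $C^d\delta^{-d}/\prod_j\ell(z_j)$.*

### 7.3 Step III: Moderate sample sizes

**Lemma 8.** *Let $\nu_n$ be a finitely supported random measure satisfying (10). Let $r\nu$ be a probability measure with mean $y$ and covariance $\Sigma\succ0$. Suppose that $1+|\Sigma^{-1/2}(x-y)|^2\le b^2$ whenever $r(x)>0$. Then there is a random variable $a\in[0,1]$ with $\mathbb E(1-a)\le2b^3(\|r\|_\infty/N)^{1/2}$ such that*
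$$a\,\varphi(y)\le\nu_n(r\varphi)\qquad\text{for all convex }\varphi\ge0 .$$

*Proof.* Put $e(x)=(1,\Sigma^{-1/2}(x-y))\in\mathbb R^{d+1}$ and $\Lambda=\nu_n(r\,ee^\top)$. Then $\mathbb E\Lambda=I$, and (10) applied entrywise gives $\mathbb E\|\Lambda-I\|^2\le b^4\|r\|_\infty/N$. Set $\eta=2b\|\Lambda-I\|$ and $a=(1-\eta)_+$.

Suppose that $\eta<1$, and let $u=(1,0,\dots,0)$. The weight $w(x)=\langle e(x),\Lambda^{-1}u\rangle$ satisfies $|w-1|\le\eta$ where $r>0$, and $\nu_n(wre)=u$. Thus $wr\nu_n$ is a probability measure with mean $y$. By Jensen's inequality, $\varphi(y)\le(1+\eta)\,\nu_n(r\varphi)$. $\square$

Apply Lemma 8 to each $r_z$, with $b=C\sqrt d$, and regard $a$ as a function of $y=\mathbb E[X\mid Z=z]$. Let $g$ be the density of $Y$ with respect to $\nu$. The average of $r_z(x)$ over the law of $Z$ equals one. Therefore
$$\nu(ag\varphi)\le\nu_n\varphi\qquad\text{for all convex }\varphi\ge0 .\tag{11}$$
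Since $\ell^{-1/2}$ is integrable, the missing mass $w=\nu((1-a)g)$ satisfies $\mathbb Ew\le C^d(N\delta^d)^{-1/2}$.

Use (11) with $\varphi=\psi+d$, and then the inequality $-ts+1-e^{-s}\le t\log t-t+1$ with $t=ag$ and $s=\psi$. For every convex $\psi\ge-d$ we get
$$L_R(\psi)\le d(\nu_n1-1+w)+\nu\big(ag\log(ag)\big)+w .$$
By Lemma 7, $|\log g|\lesssim d$ and $\nu(g\log g)\lesssim d\delta^4$. Hence $\nu(ag\log(ag))\le\nu(ag\log g)\le Cd(\delta^4+w)$, and
$$\mathbb E\Gamma_R\le Cd\delta^4+C^d(N\delta^d)^{-1/2}.$$

Let $A$ be the absolute constant chosen in Step V, and suppose that $N\le e^{Ad^2}$. Take $\delta=A'N^{-1/d}$, with $A'$ so large that the second term is at most $e^{-4Ad}\le N^{-4/d}$. This proves Lemma 6 if $\delta\le\delta_0$. If $\delta>\delta_0$, then $N^{-4/d}\gtrsim1$, and the trivial bound $\mathbb E\Gamma_R\le d+1$ suffices.

### 7.4 Step IV: The smoothed empirical process

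For larger $N$ we need the following estimate. Its constant is only exponential in $d$, so it can be absorbed by multiplying $\delta$ by an absolute constant.

**Lemma 9.** *Let $d\ge5$, $N\ge1$ and $0<\delta\le1$, and put $\chi=\mathbf 1_{[-2,2]^d}$. Let $\kappa_1,\dots,\kappa_n$ be independent random functions with*
$$0\le\kappa_i\le\delta^{-d}/N,\qquad\int\kappa_i\le1/N,\qquad\sum_i\mathbb E\kappa_i\le\chi .$$
*Put $\xi=\sum_i(\kappa_i-\mathbb E\kappa_i)$. Let $W$ be the supremum of $|\int\xi\psi|$ over convex $\psi:[-3,3]^d\to[-1,1]$. Then*
$$\mathbb EW^2\le C^d\delta^4(N\delta^d)^{-4/5}.$$

*Proof.* Replace $\psi$ by the supremum of its supporting affine functions at points of $[-2,2]^d$. It is then convex on $\mathbb R^d$, with $\|\nabla\psi\|_1\le2$ and $|\psi(0)|\le1$.

Let $H_t$ be convolution with $\gamma_t$, and put $D_t=H_t\psi-\psi\ge0$. The function $r\mapsto H_{r^2}\psi(x)$ is convex, so $2H_t\psi\le\psi+H_{4t}\psi$. Equivalently,
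$$D_t\le H_tD_{3t}.\tag{12}$$
Let $w(x)=e^{-\|x\|_1}$. For $t\le3$ we have $H_tw\le C^dw$ and $H_t\chi\le C^dw^2$. Integration by parts gives
$$\int wD_t=-\frac12\int_0^t\!\!\int\langle\nabla w,\nabla H_s\psi\rangle\,dx\,ds\le2^dt .\tag{13}$$

Put $t_0=\max\{\delta^2,N^{-2/d}\}$ and $t_j=3^jt_0$. Let $J\ge1$ be the first index with $t_J>1$. Set $s_0=0$, $s_j=t_0+\dots+t_{j-1}$ and $\xi_j=H_{s_j}\xi$. Since $\psi=H_{s_J}\psi-\sum_{j<J}H_{s_j}D_{t_j}$,
$$\Big|\int\xi\psi\Big|\le\int|\xi_J||\psi|+\sum_{j<J}\int|\xi_j|D_{t_j}.$$
Define random functions, which do not depend on $\psi$, by
$$F_0=|\xi|,\qquad F_{j+1}=|H_{t_j}(F_j-\mathbb EF_j)|+|\xi_{j+1}| .$$
By (12) and the symmetry of $H_t$,
$$\int F_jD_{t_j}+\int|\xi_{j+1}|D_{t_{j+1}}\le\int(H_{t_j}\mathbb EF_j)D_{t_{j+1}}+\int F_{j+1}D_{t_{j+1}} .$$
Summing over $j<J$, we obtain
$$\Big|\int\xi\psi\Big|\le\sum_{j<J}\int(H_{t_j}\mathbb EF_j)D_{t_{j+1}}+\int F_J\,(D_{t_J}+|\psi|).\tag{14}$$

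We now bound the $F_j$. By induction, replacing $\kappa_i$ with an independent copy $\kappa_i'$ changes $F_j$ pointwise by at most $(j+1)H_{s_j}(\kappa_i+\kappa_i')$. Moreover,
$$\sum_i\mathbb E(H_s\kappa_i)^2\le N^{-1}s^{-d/2}H_s\chi .$$
For $1\le j\le J$, apply the Efron–Stein inequality to $H_{t_{j-1}}F_{j-1}(x)$ and to $\xi_j(x)$. As $t_j/3\le s_j\le t_j$,
$$\big(\mathbb EF_j(x)^2\big)^{1/2}\le C^d(j+1)N^{-1/2}t_j^{-d/4}\,w(x).$$
For $j=0$ the same bound holds for the first moment, because $\mathbb EF_0\le\min\{2,(N\delta^d)^{-1/2}\}\chi$.

Insert these bounds into (14). Use (13) in the sum, and $D_{t_J}+|\psi|\le C(d+\|x\|_1)$ in the last term. Since $d\ge5$,
$$(\mathbb EW^2)^{1/2}\le C^dN^{-1/2}\sum_{j\le J}(j+1)\,t_j^{1-d/4}\le C^dN^{-1/2}t_0^{1-d/4}.$$
With $M=N\delta^d$, the quantity $N^{-1}t_0^{2-d/2}$ equals $\delta^4M^{-1}$ if $M\ge1$, and $\delta^4M^{-4/d}$ if $M\le1$. Both are at most $\delta^4M^{-4/5}$. $\square$

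### 7.5 Step V: Large sample sizes

Suppose that $N>e^{Ad^2}$, and put $\delta=A_1N^{-1/d}\le A_1e^{-Ad}$. We choose the absolute constant $A_1$ first and $A$ afterwards. In particular, we may assume that $\delta\le c/d$. The constants $C$ below depend on neither choice.

Let $\psi\ge-d$ be convex, put $\bar\psi=\min\{\psi,2\}$, and let $\|\cdot\|$ be the norm of $L_2(\nu)$. The pointwise inequality $1-e^{-\psi}\le\bar\psi-\bar\psi^2/4$ gives
$$L_R(\psi)\le(\nu-\nu_n)\bar\psi-\tfrac14\|\bar\psi\|^2.\tag{15}$$

Cut each interval $[2^{-j-1},2^{-j}]$, $j\ge1$, and its reflection about $1/2$, into eight equal parts. On each resulting interval $I$ we have $4|I|\le\ell\le16|I|$. The products $Q$ of such intervals partition $R$. Their concentric dilates $5Q$ lie in $R$, and
$$\sum_Q\mathbf 1_{5Q}\le C^d,\qquad\sum_Q|Q|^{1/10}\le C^d.\tag{16}$$
Put $u_Q^2=|Q|^{-1}\int_{5Q}\bar\psi^2dx$. Then $\sum_Q|Q|u_Q^2\le C^d\|\bar\psi\|^2$.

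Call $Q$ *light* if $N|Q|<1$. Otherwise call it *regular* if $\psi\le2$ on $4Q$, and *irregular* if not. Then
$$\sup_{3Q}|\psi|\le C^du_Q\ \text{ for regular }Q,\qquad u_Q\ge1\ \text{ for irregular }Q.\tag{17}$$
To check this, rescale $Q$ to $[-1,1]^d$. For the first claim, average
$$2\psi(x+z/2)-\psi(x+z)\le\psi(x)\le\tfrac12\big(\psi(x+z)+\psi(x-z)\big)$$
over $z\in[-1,1]^d$. For the second, $\psi(x)>2$ implies that $\bar\psi=2$ on at least half of $x+[-1,1]^d$.

Let $S=2K_\delta-K_{2\delta}$. Both kernels move points of $Q$ within $2Q$, so convexity gives $\bar\psi\ge S\bar\psi$ on every regular $Q$. Hence
$$(\nu-\nu_n)\bar\psi\le\nu(\bar\psi-S\bar\psi)+\sum_{Q\text{ regular}}(\nu-\nu_n)(\mathbf 1_QS\bar\psi)+\sum_{Q\text{ not regular}}\Delta_Q,\tag{18}$$
where
$$\Delta_Q=(\nu-\nu_n)(\mathbf 1_Q\bar\psi)-\nu\big(\mathbf 1_Q(\bar\psi-S\bar\psi)\big).$$
We bound these terms by random variables that do not depend on $\psi$.

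*The first term.* By Lemma 7, the $\chi^2$-divergences of $\nu K_\delta$ and $\nu K_{2\delta}$ from $\nu$ are at most $e^{Cd\delta^4}-1\lesssim d\delta^4$. So the first term is at most $C\sqrt d\,\delta^2\|\bar\psi\|$.

*Regular boxes.* Rescale a non-light $Q$ to $[-1,1]^d$, and put $N_Q=C_0^dN|Q|$. Let $\kappa_i$ be $\mathbf 1\{X_i\in Q\}/N_Q$ times the rescaled density of $Z$ given $X=X_i$. By Lemma 7 and $\ell\ge4|I|$, the hypotheses of Lemma 9 hold with $N_Q$ in place of $N$ once $C_0$ is large. The same is true for $K_{2\delta}$. By (17), for regular $Q$,
$$|(\nu-\nu_n)(\mathbf 1_QS\bar\psi)|\le|Q|u_QW_Q,\qquad\mathbb EW_Q^2\le C^d\delta^4(N|Q|\delta^d)^{-4/5}.$$
By the Cauchy–Schwarz inequality, the second term of (18) is at most $W\|\bar\psi\|$. Here $W^2=C^d\sum|Q|W_Q^2$, summed over the non-light boxes. By (16), $\mathbb EW^2\le C^dA_1^{-4d/5}\delta^4$. Fix $A_1$ so that $\mathbb EW^2\le\delta^4$.

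*Light boxes.* Here $\Delta_Q\le Cd\,(\nu+\nu_n)(Q)$. By (16), the sum of these bounds has expectation at most $C^dN^{-9/10}$.

*Irregular boxes.* The measure $(\mathbf 1_Q\nu)K_\delta$ is dominated by $\nu K_\delta$, equals it on $(1-C\delta)Q$, and vanishes outside $(1+C\delta)Q$. The same holds for $K_{2\delta}$. Together with Lemma 7, this gives
$$|\nu(\mathbf 1_Q(\bar\psi-S\bar\psi))|\le C^d\delta|Q| .$$

Next, cut $Q$ into a grid of $m^d$ congruent cells. The boundary of a convex set meets at most $2^{d+1}dm^{d-1}$ of them. Indeed, fix a sign pattern $\sigma\in\{\pm1\}^d$. Each of the at most $dm^{d-1}$ diagonals of cells in direction $\sigma$ contains at most two cells with a boundary point whose outer normal has pattern $\sigma$.

Let $\Xi_Q$ be the sum of $|(\nu-\nu_n)(\text{cell})|$ over the cells. By (10), $\mathbb E\Xi_Q^2\le m^d\nu(Q)/N$. The sublevel sets of $\bar\psi$ are convex, so integrating over levels yields
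$$\Delta_Q\le C^d\big[(\delta+1/m)|Q|+\Xi_Q\big]\le C^d\big[(\delta+2/m)|Q|+m\,\Xi_Q^2/|Q|\big].$$
By (17), the irregular boxes have total volume at most $C^d\|\bar\psi\|^2$. By (16), at most $C^dN^{1/10}$ boxes are non-light. Including the light boxes, the last term of (18) is therefore at most
$$C^d(\delta+1/m)\|\bar\psi\|^2+\Xi,\qquad\text{where}\quad\mathbb E\Xi\le C^dm^{d+1}N^{-9/10}.$$

Take $m=C_1^d$ for a large integer $C_1$. Then take $A$ so large that $C^d(\delta+1/m)\le1/8$ and $C^dm^{d+1}\le N^{1/10}$. Combining (15) and (18), and maximizing over the value of $\|\bar\psi\|$,
$$\Gamma_R\le2\big(C\sqrt d\,\delta^2+W\big)^2+\Xi .$$
Thus $\mathbb E\Gamma_R\lesssim d\delta^4+N^{-4/5}\lesssim dN^{-4/d}$. This proves Lemma 6 and Theorem 3. $\square$

## A Preliminaries

**(P1)** Almost surely, the support of $\widehat f_n$ is $\operatorname{conv}\mathcal D$. It is a union of simplices with disjoint interiors and vertices in $\mathcal D$, on each of which $\widehat\phi$ is affine (Cule et al., 2010). If $v$ is bounded on the support and $\widehat\phi+tv$ is convex for some $t>0$, then
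$$\int v\widehat f_n\le\mathbb P_nv$$
(Dümbgen et al., 2011, Remark 2.3). This applies to convex $v$, and equality holds for affine $v$ and for $v=\widehat\phi$.

**(P2)** Let $f\in\mathcal F_d$ have mode $x_*$, and put $V=\log(\|f\|_\infty/f)$. Convexity gives $V(x_*+t(x-x_*))\le tV(x)$ for $0<t\le1$. A change of variables then gives $\int e^{sV}f\le(1-s)^{-d}$ for $0\le s<1$. Hence
$$\operatorname{Ent}(f)+\log\|f\|_\infty=\int Vf\le d,\qquad\|V\|_{L_{11}(f)}\lesssim d .$$

**(P3)** Every $f\in\mathcal F_d$ satisfies $\|f\|_\infty\le C^d(\det\Sigma_f)^{-1/2}$. This is the slicing theorem of Klartag and Lehec (2024, Eq. (6)), which builds on Guan (2024), combined with (P2). If $f$ is isotropic, then $\operatorname{Var}_f|x|^2\le Cd$. This is the thin-shell theorem (Klartag and Lehec, 2025, Thm. 1.1).

**(P4)** If $f\in\mathcal F_d$, $p$ is a polynomial of degree at most two, and $r\ge2$, then $\|p\|_{L_r(f)}\le Cr^2\|p\|_{L_2(f)}$ (Carbery and Wright, 2001, Thm. 7).

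**(P5)** A univariate log-concave density with variance $\sigma^2$ is at most $1/\sigma$. An isotropic $f\in\mathcal F_d$ satisfies $f(x)\ge c(d)$ for $|x|\le1/9$ (Lovász and Vempala, 2007, Lemma 5.5 and Thm. 5.14). It also satisfies $f(x)\le e^{C(d)-c(d)|x|}$ for all $x$ (Kim and Samworth, 2016; see Kur et al., 2019, Lemma 4).

## B Missing parts of Theorem 3

### B.1 Proof of Lemma 5

The probabilities $p_1,\dots,p_T$ of the pieces satisfy $\sum_jp_j^{1-\beta}\le T^\beta$. It therefore suffices to treat one piece, normalized to have probability one.

*A box.* The density is a product of univariate log-affine densities. Cut each interval, starting from its heavier end, whenever the log-density has dropped by one. The successive parts have probabilities at most $1,e^{-1},e^{-2},\dots$. Their products are tiles, and the required sum is at most $(\sum_{k\ge0}e^{-k/10})^d$.

*A simplex.* Here $\beta=0.49$. By the first case, it suffices to partition the simplex into boxes that satisfy the bound. After ordering the vertices, choose affine coordinates in which the simplex is $\{g_i>0,\ \sum_ig_i<1\}$ and the density is $e^{-U}/\mathcal Z$, where
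$$U=\sum_i\theta_ig_i,\qquad\theta_1\ge\dots\ge\theta_d\ge0 .$$
Put $y_0=0$ and $y_i=g_1+\dots+g_i$. Then $U$ is a nonnegative combination of the $y_i$.

For $1\le i\le d$, let $I_i(y)$ be the largest half-open dyadic interval that contains $y_i$ and no other point of $\{y_0,\dots,y_d\}$. These intervals are disjoint, and they do not change as $y$ ranges over $\prod_iI_i(y)$. The boxes $\prod_iI_i(y)$ therefore partition the simplex.

Since $0\notin I_i$, we have $I_i\subset[0,2y_i]$. The probability $p(y)$ of the box containing $y$ thus satisfies
$$p(y)\ge\mathcal Z^{-1}e^{-2U(y)}\prod_i|I_i| .$$
The dyadic parent of $I_i$ contains a neighbor of $y_i$, so $2|I_i|\ge\min\{g_i,g_{i+1}\}$, where $g_{d+1}=\infty$.

Put $\lambda_i=d+\theta_i$ and $u_i=\lambda_ig_i$. As the $\lambda_i$ are nonincreasing,
$$\prod_i|I_i|\ge2^{-d}\prod_i\lambda_i^{-1}\min\{1,u_i\}^2 .$$
Also $U\ge\sum_iu_i-d$. The set $\{0<u_i<1\text{ for all }i\}$ lies in the simplex and has $U\le d$, so $\mathcal Z\ge e^{-d}\prod_i\lambda_i^{-1}$. The required sum equals $\int p^{-\beta}e^{-U}/\mathcal Z$, and is therefore at most
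$$C^d\Big(\int_0^\infty e^{-(1-2\beta)u}\min\{1,u\}^{-2\beta}\,du\Big)^d .$$
The integral is finite because $\beta<1/2$. $\square$

### B.2 Proof of Lemma 7

By independence of the coordinates, we may take $d=1$. Let $f\propto e^{-\theta x}$ be the density of $\nu$. For $|s|\le1/2$, the map $x\mapsto x+s\ell(x)$ is a diffeomorphism of $[0,1]$. Denote its inverse by $\Psi_s$. The density $q$ of $Z$ and the conditional mean $y(z)$ satisfy
$$q=\mathbb E\big[f(\Psi_{\delta U})\Psi_{\delta U}'\big],\qquad yq=\mathbb E\big[\Psi_{\delta U}\,f(\Psi_{\delta U})\Psi_{\delta U}'\big].$$
Both are even in $\delta$, and smooth in $(\delta,\theta,z)$ on $[-\frac12,\frac12]\times[-1,1]\times[0,1]$. Thus $q=f+O(\delta^2)$ and $y(z)=z+O(\delta^2)$ in the $C^1$ norm. Since $y(0)=0$ and $y(1)=1$, the first claim follows.

Given $Z=z$, the Lebesgue density of $X$ is $f(x)/(2\delta\ell(x)q(z))$ on the interval $\{x:|x-z|\le\delta\ell(x)\}$. On this interval $\ell(x)\asymp\ell(z)$, so the density is constant up to an absolute factor. This gives the second claim. $\square$

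## C Proof of Theorem 4

We may assume that $d$ is large, since otherwise the probability bound is vacuous. Note that $\rho\le1/4$. Put $\Delta=\rho\log d+1/d$.

### C.1 Step I: A nearly Gaussian measure below $\mathbb P_n$

Let $\eta=d^{-5}$, and define $\alpha\in(0,\pi/2)$ by $\sin^d\alpha=d^{50}/n$. Then
$$\sin^2\alpha\le\rho\,(1+C\log d/d)\le1/3 .$$
For $z\ne0$, let $r_z\gamma_1$ be the density of $\zeta|z|\Theta$. Here $\zeta$ is uniform on $[1-\eta,1+\eta]$, and $\Theta$ is independent and uniform on the spherical cap of angular radius $\alpha$ around $z/|z|$. The mean is $\sigma z$, where $\sigma\in[\cos\alpha,1]$ does not depend on $z$.

This distribution is rotationally symmetric about the axis through $z$. Its axial component has variance at least $c\eta^2|z|^2$ and range at most $2|z|$. Its transverse component has norm at most $2|z|\sin\alpha$. That component has variance at least $c|z|^2\sin^2\alpha/d$ in each transverse direction, because the polar angle has an increasing density on $[0,\alpha]$. So Lemma 8 applies with $\nu_n=\mathbb P_n$, $N=n$ and $b=C/\eta$, and yields weights $a(z)$.

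Let $\mathcal S=\{\sqrt d/2\le|z|\le2\sqrt d\}$, and let $p$ be the density of $|X_1|$. The cap has normalized measure at least $cd^{-1/2}\sin^{d-1}\alpha\ge cd^{49}/n$. For $z\in\mathcal S$ we have $p(\zeta|z|)\asymp p(|z|)$, and therefore
$$\frac{\|r_z\|_\infty}n\lesssim\frac{d^{-49}}{\eta|z|\,p(|z|)},\qquad\int_{\mathcal S}\frac{\|r_z\|_\infty}n\,\gamma_1(z)\,dz\lesssim d^{-44}.$$
It follows that $\mathbb E\int_{\mathcal S}(1-a)\gamma_1\lesssim d^{-7}$.

Mixing $r_z\gamma_1$ over $z\sim\gamma_1$ gives the law of $\zeta X_1$. Its density is at most $e^{Cd\eta}\gamma_1(x)$ for $|x|\le3\sqrt d$. Hence $\int_{\mathcal S}r_z(x)\gamma_1(z)\,dz\le e^{Cd\eta}$ for almost every $x$. For all convex $\varphi\ge0$ we obtain
$$\mathbb P_n\varphi\ge e^{-Cd\eta}\int_{\mathcal S}a(z)\varphi(\sigma z)\gamma_1(z)\,dz=:(1-w)\int\varphi g .\tag{19}$$
Here $g$ is a probability density with $(1-w)g\le\gamma_{\sigma^2}$, and $\mathbb Ew\lesssim d^{-4}$.

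Put $m=\mathbb P_n|x|^2/d$. By Markov's and Chebyshev's inequalities, with probability at least $1-C/d$ we have $w\le d^{-3}$ and $m\le1+d^{-2}$. We work on this event.

### C.2 Step II: The entropy of $\widehat f_n$

Apply (19) to $\varphi=\widehat\phi-\min\widehat\phi$. By (P1) and (P2), $\mathbb P_n\varphi=\int\varphi\widehat f_n\le d$. Together with Gibbs' inequality, this gives
$$\operatorname{Ent}(g)\le\int\widehat\phi\,g\le\operatorname{Ent}(\widehat f_n)+2wd .$$
The $\chi^2$-divergence of $g$ from $\gamma_{\sigma^2}$ is at most $2w$, and $\log\gamma_{\sigma^2}$ has variance $d/2$ under $\gamma_{\sigma^2}$. Therefore
$$\operatorname{Ent}(g)\ge-\int g\log\gamma_{\sigma^2}+\log(1-w)\ge\operatorname{Ent}(\gamma_{\sigma^2})-\sqrt{wd}-2w .$$
Since $\sigma^2\ge1-\sin^2\alpha$, we conclude that
$$\operatorname{Ent}(\widehat f_n)\ge\frac d2\log\big(2\pi e(1-\rho)\big)-C\Delta .\tag{20}$$

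### C.3 Step III: The second moment of $\widehat f_n$

Fix the data. By (P1), $\widehat f_n$ is below $\mathbb P_n$ in the convex order. Strassen's theorem (Strassen, 1965) then gives a coupling of $Y\sim\widehat f_n$ and $X\sim\mathbb P_n$ with $\mathbb E[X\mid Y]=Y$.

Write $\mathbb E|Y|^2=dmu$ with $u\in(0,1)$. Then $\mathbb E|Y-uX|^2=dm\,u(1-u)$. The variable $X$ takes $n$ values, and Gaussians maximize entropy for a given second moment. Hence
$$\operatorname{Ent}(\widehat f_n)\le\log n+\operatorname{Ent}(Y-uX\mid X)\le\log n+\frac d2\log\big(2\pi e\,m\,u(1-u)\big).$$
Comparing with (20) gives $u(1-u)\ge\rho(1-\rho)-C\Delta/d$. The function $u(1-u)$ has slope at most $-1/2$ on $[1-\rho,1]$, so $mu\le1-\rho+C\Delta/d$. Using (20) once more,
$$KL(\widehat f_n\|\gamma_{1-\rho})=-\operatorname{Ent}(\widehat f_n)+\frac d2\log\big(2\pi(1-\rho)\big)+\frac{d\,mu}{2(1-\rho)}\lesssim\Delta .\qquad\square$$

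### C.4 Proof of Corollary 2

In both cases $\rho\log d\to0$, so $KL(\widehat f_n\|\gamma_{1-\rho})\to0$ in probability. The first claim follows from the triangle inequality for $h$ and
$$1-h^2(\gamma_{1-\rho},\gamma_1)=\Big(\frac{2\sqrt{1-\rho}}{2-\rho}\Big)^{d/2}=\exp\Big(-\frac{d\rho^2}{16}\big(1+O(\rho)\big)\Big).$$

For the second, let $\bar X$ and $\widehat\Sigma$ be the sample mean and covariance. By (P1), $E_{\widehat f_n}=\bar X$. Among Gaussians, $KL(\widehat f_n\|\cdot)$ is minimized by matching the first two moments. Convolution does not increase the divergence, so
$$KL\big(\widetilde f_n\,\|\,N(\bar X,\widehat\Sigma)\big)\le KL\big(\widehat f_n\,\|\,N(\bar X,\Sigma_{\widehat f_n})\big)\le KL(\widehat f_n\|\gamma_{1-\rho})\to0 .$$
Finally, $h(N(\bar X,\widehat\Sigma),\gamma_1)\to0$ in probability, because $d^2/n\to0$. $\square$
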